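\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf\large How Much Can Deterministic Refunds Lose\\ with Consumer Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A buyer values a product at zero or one. He can learn about his valuation privately, at a flow cost, and equally fast before and after purchase. Lyu (2024) shows that the best refund mechanism is deterministic when conclusive news arrives at a known Poisson rate. We determine the worst-case loss from deterministic refunds across learning technologies, as the prior probability $\mu_0$ of the high valuation tends to zero. They lose a factor of $(\frac14+o(1))\ln(1/\mu_0)$ to stochastic return policies with one return option. They lose a factor of $(\frac12+o(1))\ln(1/\mu_0)$ to finite multi-stage mechanisms that may use lotteries and deadlines and that the buyer can enter once. Both constants are exact. The larger loss already occurs under conclusive bad news with an unknown Poisson rate, where a free trial ended by a surprise offer is asymptotically optimal. We also find the optimal multi-stage mechanism in Lyu's good-news model for every prior. Wherever learning deterrence and free returns are nearly tied, a lottery resolved at checkout beats both.
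\end{abstract}

\section{Introduction}

Some retail sales are final, some come with free returns, and sometimes a customer is offered money to keep an item. These terms affect how long the customer investigates the product. A seller could go further and leave the terms to chance, for example by letting a dissatisfied customer keep the item with some probability.

\citet{Lyu} gives a reason not to. In that model a (female) seller faces a (male) buyer who can pay a flow cost to wait for conclusive Poisson news about his valuation. Stochastic return policies allow the seller to fine-tune the amount of learning. Yet once she also chooses the price, her best refund mechanism is deterministic. She either deters learning with a cheap final sale, or charges more and accepts free returns.

This paper asks how far that conclusion extends. It could be strengthened in two directions: to other learning technologies, and to mechanisms whose randomness is resolved while the buyer can still learn. Even if exact optimality fails, one might hope that deterministic refunds always earn a constant fraction of the optimal revenue. After all, a posted price is exactly optimal when the buyer's information is exogenous and arrives before contracting \citep{RZ}. We show that no such constant exists, and we find the exact asymptotic size of the loss. Throughout, we retain Lyu's baseline assumption that purchase does not speed up learning.

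Let $\mu_0$ be the prior probability that the product is worth one rather than zero, so that $\mu_0$ is also the first-best surplus. Our first result (Theorem~\ref{t:half}) changes one feature of Lyu's bad-news model: the arrival rate is unknown and exponentially distributed. Stochastic return policies remain useless. For a suitable flow cost and small $\mu_0$, however, every refund mechanism captures at most a share of about $1/\ln(1/\mu_0)$ of the surplus. A free trial that ends at a random date with a take-it-or-leave-it offer captures about one half.

The reason is that a buyer who faces a fixed price can halve his expected payment by learning twice as long, and this costs him little in expectation. A known deadline does not stop him, because he can do the extra learning before he starts the trial. A random deadline does, because learning done in advance is wasted when the offer comes early.

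Our second result (Theorem~\ref{t:quarter}) stays within Lyu's class of mechanisms. For a technology that ends with a noisy report, one stochastic return option captures about a quarter of the surplus. Deterministic refunds again capture at most about $1/\ln(1/\mu_0)$.

Our third result (Theorem~\ref{t:upper}) shows that these examples are extremal. Under any learning technology, if deterministic refunds capture a vanishing share of the surplus, then in the limit no mechanism captures more than one half, and no single return option captures more than one quarter. It follows that the worst-case revenue ratios are $(\frac12+o(1))\ln(1/\mu_0)$ and $(\frac14+o(1))\ln(1/\mu_0)$.

These results concern small priors, but the timing of randomization also matters at moderate priors and with a known arrival rate. Theorem~\ref{t:good} solves Lyu's good-news model over all finite multi-stage mechanisms and says exactly when deterministic refunds remain optimal. Proposition~\ref{p:bad} shows that a surprise offer improves on the free-return solution of Lyu's bad-news model. None of this contradicts the theorems of \citet{Lyu}, since each result enlarges the class of mechanisms or changes the technology.

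\textbf{Related literature.} The closest work is \citet{Lyu}, from which we take the environment and the definition of a refund mechanism. Refunds screen ex-ante private information in \citet{CL}, and \citet{Alaei} study optimal and approximately optimal deterministic refunds in that setting. In \citet{MP} refunds respond to a buyer who can purchase perfect information, and in \citet{HK} they hedge against an unknown signal. Our buyer starts without private information, and the seller knows his technology.

Covert learning before contracting is studied by \citet{CK}, \citet{Mensch} and \citet{LY}, among others. With several bidders, multi-stage formats are known to help by coordinating information acquisition \citep{CJ,CSZ}. Our surprise offers combine two familiar devices: exploding offers \citep{AZ} and gradual disclosure that keeps an agent working \citep{ES}. \citet{Deng} compare adaptive lotteries with price paths for an impatient buyer who already knows his value. We are not aware of earlier tight bounds on the value of randomization against a single buyer with an arbitrary sequential learning technology.

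A logarithmic gap between posted-price revenue and the \emph{first-best surplus} is familiar from the equal-revenue signals of \citet{RS}. Their calculation bounds our ratios by $(1+o(1))\ln(1/\mu_0)$. It gives no lower bound, because no mechanism beats a posted price when such a signal is observed for free. Our contribution is to show that costly learning lets the seller recover a constant share of the missing surplus, and to identify that share.

We borrow three tools. Lemma~\ref{l:whittle} is a version of the integral bound of \citet{Whittle}; see \citet{BS} and, for its reading in terms of surrogate values, \citet{CCHS}. The use of a small proportional discount to control best responses is usually credited to Nisan; see \citet{CHK}. The shirking deviation in the proof of Theorem~\ref{t:good} comes from the literature on contracting for experimentation \citep{BH,HS}.

Section~\ref{s:model} sets up the model. Sections~\ref{s:half} and~\ref{s:quarter} construct the two examples, and Section~\ref{s:upper} proves the matching upper bounds. Section~\ref{s:known} returns to known arrival rates, and Section~\ref{s:disc} discusses the scope of the results. Proofs not given in the text are in Appendix A.

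\section{Model}\label{s:model}

The seller has one unit and no costs. The buyer's valuation is $v\in\{0,1\}$, with common prior $\mu_0=\Pr(v=1)\in(0,1)$. Both parties are risk neutral and do not discount. We write
\[
\Lambda=\ln(1/\mu_0),
\]
and all asymptotic statements refer to $\mu_0\to0$.

A \emph{learning technology} consists of a flow cost $k>0$ and a filtration $(\F_\tau)_{\tau\ge0}$ satisfying the usual conditions, with $\F_0$ trivial. Here $\tau$ is the total time spent learning, which we call \emph{effort}. After effort $\tau$ the buyer has paid $k\tau$ and holds the right-continuous belief $\mu_\tau=\E[v\mid\F_\tau]$. He can pause at no cost. The seller observes neither his effort nor his information, and purchase does not change the technology.

\subsection{Mechanisms}

A \emph{mechanism} is a finite tree, to which the seller commits, with three kinds of nodes.
\begin{itemize}
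\item A \emph{message node} carries a time limit in $[0,\infty]$. The buyer may learn for at most that long, and then chooses a successor.
\item At a \emph{chance node} a successor is drawn publicly, independently of $v$ and of the buyer's information.
\item A \emph{terminal node} $(x,t)$ gives the buyer the product with probability $x$ for a net payment $t\in\mathbb R$.
\end{itemize}
The root is a message node with no time limit, and one of its successors is $(0,0)$. Thus the buyer can learn as long as he likes before he contacts the seller, and he can walk away. He plays the mechanism once. A strategy specifies a stopping time for effort and a message at each message node. A revenue is \emph{attainable} if it is the expected payment under some optimal strategy of the buyer.

A \emph{refund mechanism with $K$ return options} has no chance nodes. At the root the buyer walks away or purchases. After purchase, within a return window that may be infinite, he chooses between keeping the product, $(1,t_b)$, and one of $K$ return options $(x_r,t_r)$ with $0\le t_r\le t_b$. The mechanism is \emph{deterministic} if every $x_r\in\{0,1\}$. The case $K=1$ is the class studied by \citet{Lyu}. Let
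\[
\Pi^D\le\Pi^S\le\Pi^M\le\Pi^*\le\mu_0
\]
denote the supremum of attainable revenue over, respectively, deterministic refund mechanisms, refund mechanisms with one return option, refund mechanisms with any number of return options, and all mechanisms.

\subsection{The buyer's value at a posted price}

At a non-refundable price $p\ge0$ the buyer obtains
\[
V(p)=\max_{\tau}\ \E\big[(\mu_\tau-p)^+-k\tau\big],
\]
where $\tau$ ranges over stopping times. As part of the definition of a technology, we assume that this maximum is attained. The function $V$ is convex, with $V(0)=\mu_0$ and $V(p)=0$ for $p\ge1$.

\begin{lem}\label{l:basic}
In a refund mechanism, every attainable revenue is attained by an optimal strategy that learns only at the root. Moreover, $\Pi^D$ is the supremum of revenue over posted prices, and
\begin{equation}\label{e:demand}
-V'(p)\le\min\{1,\Pi^D/p\}\qquad\text{for almost every }p>0.
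\end{equation}
\end{lem}

In particular $\Pi^D>0$. Learning deterrence and free returns are both equivalent to posted prices. They differ in whether the price induces the buyer to learn.

\section{Bad news at an unknown rate}\label{s:half}

Suppose that no news arrives if $v=1$. If $v=0$, conclusive bad news arrives at a Poisson rate that nobody observes and that is exponentially distributed with mean one. A low-valuation buyer then sees no news during effort $\tau$ with probability $\int_0^\infty e^{-\rho\tau}e^{-\rho}\,d\rho=1/(1+\tau)$.

Consider a buyer who learns until he sees bad news or his effort reaches $\tau$. His probability of seeing no news and his expected cost are
\begin{equation}\label{e:nC}
n(\tau)=\frac{1+\mu_0\tau}{1+\tau},\qquad
C(\tau)=k\int_0^\tau n=k\big[\mu_0\tau+(1-\mu_0)\ln(1+\tau)\big].
\end{equation}
We choose
\begin{equation}\label{e:k}
L=\Lambda-\ln\Lambda,\qquad k=\frac{\mu_0}{(1-\mu_0)L}.
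\end{equation}
Then $\mu_0e^L=1/\Lambda$, and for small $\mu_0$,
\begin{equation}\label{e:cost}
\frac{C(\tau)}{\mu_0}=\frac{\ln(1+\tau)}{L}+k\tau,
\qquad\text{with}\quad k\tau\le\mu_0\tau\le\frac1\Lambda\quad\text{if }\tau\le e^L.
\end{equation}

Let $N=\lceil L\rceil$ and $\tau_0=0$. For $i=1,\dots,N$ put
\[
z_i=e^{iL/N},\qquad \tau_i=z_i-1,\qquad p_i=\frac iN\,\mu_0z_i .
\]
The \emph{surprise-offer mechanism} with scale $\alpha\in(0,1]$ works as follows. Entry is free and starts a clock. The seller secretly draws $I$ uniformly from $\{1,\dots,N\}$. At time $\tau_I$ she offers the product at price $\alpha p_I$, and the buyer must accept or reject at once.\footnote{As a tree, stage $i$ is a message node with one successor and time limit $\tau_i-\tau_{i-1}$. A chance node then makes the offer with probability $1/(N-i+1)$ and otherwise moves to stage $i+1$. The offer is a message node with time limit zero.}

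\begin{thm}\label{t:half}
Under bad news at an unknown rate, with flow cost \eqref{e:k},
\[
\Pi^D=\Pi^M\le(1+o(1))\frac{\mu_0}{\Lambda}.
\]
For a suitable $\alpha$, the surprise-offer mechanism earns at least $(\frac12-o(1))\mu_0$ under every optimal strategy of the buyer.
\end{thm}

\begin{proof}
All payments considered here are nonnegative. After bad news, the best the buyer can do is to stop learning and pay nothing.

\emph{Step 1: refund mechanisms.} By Lemma~\ref{l:basic}, take an optimal strategy that learns only at the root. Absent news, it stops at some $\tau$ and selects some $(x,t)$. Its payoff is $\mu_0x-tn(\tau)-C(\tau)\ge0$, and $\tau$ minimizes $tn+C$. Learning until $\tau$ and then buying is therefore optimal at the posted price $t$, which yields the same revenue. Hence $\Pi^M=\Pi^D$.

Since $C(\tau)\le\mu_0$, equation \eqref{e:cost} gives $\tau\le e^L$. Since learning slightly longer is unprofitable, $-tn'(\tau)\le kn(\tau)$. The revenue thus satisfies
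\begin{equation}\label{e:foc}
t\,n(\tau)\le\frac{k\,n(\tau)^2}{-n'(\tau)}=\frac{k(1+\mu_0\tau)^2}{1-\mu_0},
\end{equation}
and the right-hand side is $(1+o(1))\mu_0/\Lambda$.

\emph{Step 2: at $\alpha=1$, no strategy gives the buyer more than $\mu_0(\ln N)/L$.} A strategy that stays out in the absence of news yields at most zero. For any other strategy, let $y_0-1$ be the effort before entry and $y_i-1$ the total effort by time $\tau_i$, in the absence of news and of earlier offers. Then
\[
1\le y_0\le y_1\le\dots\le y_N,\qquad y_i\le y_0+\tau_i .
\]
Define
\[
g_i=\Big(1-\frac iN\,\frac{z_i}{y_i}\Big)^+,\qquad a_i=\frac{\ln(Ny_i)}{L}.
\]
By $n(y-1)\ge1/y$ and \eqref{e:cost}, the payoff is at most
\[
\frac1N\sum_{i=1}^N\Big[\big(\mu_0-p_in(y_i-1)\big)^+-C(y_i-1)\Big]
\le\mu_0\Big[\frac{\ln N}{L}+\frac1N\sum_{i=1}^N(g_i-a_i)\Big].
\]
It remains to show that $\sum_i g_i\le\sum_i a_i$. Let $m_i$ be the number of $j\in\{1,\dots,N\}$ with $a_j\ge i/N$, or equivalently with $y_j\ge z_i/N$. Each $j$ is counted for at most $Na_j$ values of $i$, so $\sum_i m_i/N\le\sum_j a_j$.

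We claim that $g_i\le m_i/N$. This is clear if $g_i=0$. It is also clear if $y_0\ge z_i/N$, since then $m_i=N$. In the remaining case, $g_i>0$ implies $y_i>z_i/N$, so $m_i\ge N-i+1$. Also $y_0<z_i/N$ implies $y_i\le z_i(1+1/N)$, so
\[
g_i\le1-\frac{i}{N+1}\le\frac{N-i+1}{N}\le\frac{m_i}{N}.
\]

\emph{Step 3: a nearly optimal strategy pays half the surplus.} Keep $\alpha=1$. Let the buyer enter immediately, learn without pause, and accept the offer unless he has seen bad news. His expected payment is
\[
M=\frac{\mu_0}{N}\sum_{i=1}^N\frac iN(1+\mu_0\tau_i)\ge\frac{\mu_0}{2}.
\]
By \eqref{e:cost}, both $M$ and his expected learning cost are at most $\mu_0\big(\frac{N+1}{2N}+\frac1\Lambda\big)$. He receives the product whenever $v=1$, so his payoff $U$ is at least $-\mu_0(1/N+2/\Lambda)$. By Step 2, no strategy yields more than $U+\mu_0\Delta$, where
\[
\Delta=\frac{\ln N}{L}+\frac1N+\frac2\Lambda\longrightarrow0 .
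\]

\emph{Step 4: a small discount.} Set $\alpha=1-\sqrt\Delta$. An optimal strategy exists, because the payoff is continuous in $(y_0,\dots,y_N)$ and tends to $-\infty$ as $y_N\to\infty$. Take any optimal strategy, and let $U'$ and $M'$ be its payoff and payment evaluated at the undiscounted prices. Optimality gives
\[
U'+\sqrt\Delta\,M'\ge U+\sqrt\Delta\,M .
\]
Since $U'\le U+\mu_0\Delta$, we get $M'\ge M-\mu_0\sqrt\Delta$. The revenue $\alpha M'$ is at least $(1-\sqrt\Delta)(\frac12-\sqrt\Delta)\mu_0$.
\end{proof}

To see where the prices come from, write $\sigma=i/N$ and measure payoffs in units of $\mu_0/N$. Each stage of learning costs about one unit. During the trial, stage $i$ is reached with probability about $1-\sigma$, so its expected cost is $1-\sigma$. The offer at the end of that stage must leave the buyer this much, and the seller can take at most $\sigma$. The buyer could instead run ahead of the clock, so that he has almost always heard any bad news before the offer arrives. This saves him the payment $\sigma$. But he then bears the cost of the stage for certain, which costs an extra $\sigma$. The two constraints bind together, and $\sigma$ averages one half.

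\section{Stochastic return policies}\label{s:quarter}

In the previous example stochastic return policies add nothing. We now modify the technology so that a single one is worth a logarithmic factor.

Let bad news arrive as in Section~\ref{s:half} until effort reaches $\bar\tau$. Using the functions in \eqref{e:nC}, define $\bar\tau$ and a new flow cost $k$ by
\[
n(\bar\tau)=\tfrac12\sqrt{\mu_0},\qquad C(\bar\tau)=\tfrac12\mu_0 .
\]
At $\bar\tau$, a buyer who has seen no bad news receives a final report, and after that he can learn nothing more. Put $\underline p=2\sqrt{\mu_0}/\Lambda$ and $\overline p=2/\Lambda$. The report is chosen so that the unconditional distribution of the final belief satisfies
\begin{equation}\label{e:report}
\Pr(\mu_{\bar\tau}\ge p)=
\begin{cases}
\sqrt{\mu_0}/2, & 0<p\le\underline p,\\
\mu_0/(\Lambda p), & \underline p\le p\le\overline p,\\
\mu_0/2, & \overline p\le p\le1 .
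\end{cases}
\end{equation}
The mean of this distribution is $\frac{\mu_0}{\Lambda}+\frac{\mu_0}{2}+\frac{\mu_0}{2}(1-\frac2\Lambda)=\mu_0$, and its atom at zero equals the probability of bad news. Since any distribution of posteriors that averages to the current belief is induced by some signal \citep{KG}, such a report exists for small $\mu_0$.

\begin{thm}\label{t:quarter}
Under this technology, $\Pi^D\le(1+o(1))\mu_0/\Lambda$. The refund mechanism with
\[
x_r=\tfrac12,\qquad t_r=\tfrac12\,\underline p,\qquad t_b=\tfrac12\big(\underline p+1-\Lambda^{-1/2}\big)
\]
earns at least $(\frac14-o(1))\mu_0$ under every optimal strategy of the buyer, for any return window.
\end{thm}

Half of the high-valuation buyers learn their valuation from the report, while the other half remain pessimistic. A high posted price serves only the first group, and then the report is not worth its cost. A low posted price raises little. The stochastic return policy sells half of the product almost for free, which covers the buyer's cost of learning. It sells the other half at almost full value to the first group.

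\section{The largest possible gain}\label{s:upper}

We now fix an arbitrary technology and an arbitrary mechanism. For $b\ge0$, let $u(b)$ be the maximal expected value of $bx-t$ over all ways of choosing messages. For $b\le1$, this is the payoff of a buyer who enters with belief $b$ and learns nothing more. The function $u$ is convex and piecewise linear, with slopes in $[0,1]$ and $u(0)\ge0$. Hence
\begin{equation}\label{e:u}
u(b)=u(0)+\sum_{j=1}^J g_j\,(b-p_j)^+,
\end{equation}
where $0\le p_1<\dots<p_J\le\infty$ and the weights $g_j>0$ sum to one. If the largest slope is below one, the leftover weight is placed at $p_J=\infty$, and we set $V(\infty)=0$.

To a buyer who does not learn inside it, the mechanism therefore looks like a random price. The next lemma says that a buyer who does learn inside it is no better off than if he were told that price at the outset.

\begin{lem}\label{l:whittle}
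No strategy gives the buyer more than $u(0)+\sum_j g_jV(p_j)$.
\end{lem}

Let $h(r)=r-1-\ln r$, an increasing bijection from $[1,\infty)$ to $[0,\infty)$.

\begin{thm}\label{t:upper}
Fix any prior and any learning technology, and let $\Pi>\Pi^D$ be a revenue attainable by some mechanism. Put $\theta=\frac12$ in general, and $\theta=\frac{K}{2(K+1)}$ for a refund mechanism with $K$ return options. Then
\begin{equation}\label{e:main}
\Pi\le\theta\mu_0+\Pi^D\Big(1+\ln\frac{\Pi}{\Pi^D}\Big).
\end{equation}
Consequently,
\[
\frac{\Pi}{\Pi^D}\le h^{-1}\big(\theta\,h^{-1}(\Lambda)\big)=\theta\Lambda+O(\ln\Lambda).
\]
\end{thm}

\begin{proof}
Let $U$ be the buyer's optimal payoff, and put $G_j=g_1+\dots+g_j$. For $b\in[0,1]$,
\[
u(b)-u(0)\ge G_j(b-p_j)^+\ge(b-p_j)^+-(1-G_j)\,b .
\]
The buyer can learn at the root as he would at the posted price $p_j$, and then play without further learning. His belief has mean $\mu_0$, so $U\ge u(0)+V(p_j)-(1-G_j)\mu_0$.

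We average these inequalities with weights $g_j$, using
\[
\sum_j g_j(1-G_j)=\frac12\Big(1-\sum_j g_j^2\Big)\le\theta .
\]
For $\theta=\frac12$ this bound is immediate. In a refund mechanism with $K$ return options, $u$ has at most $K+1$ distinct positive slopes and the largest is one. Then $J\le K+1$, so $\sum_j g_j^2\ge1/(K+1)$. In either case,
\begin{equation}\label{e:rent}
U\ge u(0)+\sum_j g_jV(p_j)-\theta\mu_0 .
\end{equation}

Now multiply all payments by $\alpha\in(0,1)$. In the new mechanism the buyer's original strategy yields $U+(1-\alpha)\Pi$, and \eqref{e:u} becomes
\[
\alpha u(b/\alpha)=\alpha u(0)+\sum_j g_j(b-\alpha p_j)^+ .
\]
By \eqref{e:demand}, $V(\alpha p)\le V(p)+\Pi^D\ln(1/\alpha)$. Lemma~\ref{l:whittle} and $u(0)\ge0$ therefore give
\[
U+(1-\alpha)\Pi\le u(0)+\sum_j g_jV(p_j)+\Pi^D\ln(1/\alpha).
\]
Subtracting \eqref{e:rent} and choosing $\alpha=\Pi^D/\Pi$ proves \eqref{e:main}. Equivalently, $h(\Pi/\Pi^D)\le\theta\mu_0/\Pi^D$.

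Finally, integrating \eqref{e:demand} over $[0,1]$ gives $\mu_0\le\Pi^D(1+\ln(1/\Pi^D))$, which is $h(\mu_0/\Pi^D)\le\Lambda$. The second claim follows, because $h^{-1}(s)=s+O(\ln s)$ as $s\to\infty$.
\end{proof}

If $\Pi^D/\mu_0\to0$, the last term of \eqref{e:main} is $o(\mu_0)$. Thus $\Pi^*=(\frac12+o(1))\mu_0$ in Section~\ref{s:half}, and the surprise-offer mechanism is asymptotically optimal there. Combining Theorems~\ref{t:half}--\ref{t:upper} gives the worst-case ratios.

\begin{cor}\label{c:main}
As $\mu_0\to0$, with suprema taken over learning technologies,
\[
\sup\frac{\Pi^S}{\Pi^D}=\Big(\frac14+o(1)\Big)\ln\frac1{\mu_0},
\qquad
\sup\frac{\Pi^*}{\Pi^D}=\Big(\frac12+o(1)\Big)\ln\frac1{\mu_0}.
\]
The second formula also holds with $\Pi^S$ or $\Pi^M$ in place of $\Pi^D$.
\end{cor}

\section{News at a known rate}\label{s:known}

We return to the two technologies of \citet{Lyu}, at an arbitrary prior. Rescale time so that news arrives at rate one, and let $c$ be the resulting flow cost. If $c\ge\mu_0(1-\mu_0)$, the buyer accepts the price $\mu_0$ without learning and the seller obtains the first best. We therefore assume $c<\mu_0(1-\mu_0)$.

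\subsection{Good news}

Here conclusive news arrives only if $v=1$. Learning until news or effort $\tau$ produces good news with probability $y(\tau)$ at expected cost $C(\tau)$, where
\[
y(\tau)=\mu_0(1-e^{-\tau}),\qquad C(\tau)=c\,[\,y(\tau)+(1-\mu_0)\tau\,].
\]
Write $\omega=(1-\mu_0)/\mu_0$ and define
\begin{align*}
r(\tau)&=C'(\tau)/y'(\tau)=c(1+\omega e^{\tau}), & f(\tau)&=r(\tau)y(\tau)-C(\tau),\\
d(\tau)&=r(\tau)-f(\tau), & w(\tau)&=\mu_0-y(\tau)+C(\tau).
\end{align*}
A buyer who gains $r(\tau)$ from good news, and nothing otherwise, chooses effort $\tau$. He earns the rent $f(\tau)$, and the surplus lost is $w(\tau)>0$. We have $f'=r'y$ and $d'=r'(1-y)>0$. Hence $f$ is a strictly convex function of $d$, with slope
\[
\eta(\tau)=\frac{y(\tau)}{1-y(\tau)} .
\]
Since $d(0)=c/\mu_0<1-\mu_0$ and $d$ is unbounded, there is a unique $\tau_D>0$ with $d(\tau_D)=1-\mu_0$.

In a \emph{checkout lottery} the buyer pays a fee and immediately learns the outcome of a draw. With probability $\pi$ he gets the product at no further charge. Otherwise he may buy it at a fixed price, with no time limit. For $0\le\tau\le a\le\tau_D$ with $\tau<\tau_D$, let $m(\tau,a)$ be the checkout lottery with
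\[
\pi=\frac{d(a)-d(\tau)}{1-\mu_0-d(\tau)},\qquad
\text{fee}=\pi+(1-\pi)r(\tau)-r(a),\qquad
\text{price}=1-r(\tau).
\]
The case $a=\tau_D$ is learning deterrence, with revenue $\mu_0-f(\tau_D)$. The case $a=\tau$ is free returns, with revenue $(1-r(\tau))y(\tau)$. Finally, let
\[
\gamma^*=\min_{0\le\tau<\tau_D}\frac{w(\tau)}{1-\mu_0-d(\tau)},
\]
and let $\hat\tau$ be the minimizer, which is unique.

\begin{thm}\label{t:good}
In the good-news model with $c<\mu_0(1-\mu_0)$, the following hold.
\begin{enumerate}
\item If $\gamma^*\ge\eta(\tau_D)$, learning deterrence is optimal among all mechanisms.
\item If $\gamma^*\le\eta(\hat\tau)$, free returns are optimal among all mechanisms.
\item Otherwise, let $a\in(\hat\tau,\tau_D)$ solve $\eta(a)=\gamma^*$. The checkout lottery $m(\hat\tau,a)$ is optimal among all mechanisms, with
\[
\Pi^*=\mu_0-f(a)-\gamma^*\big(1-\mu_0-d(a)\big),
\]
and every refund mechanism earns strictly less.
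\end{enumerate}
Case 3 holds on a neighborhood of every $(\mu_0,c)$ at which learning deterrence and the best free-return mechanism earn the same revenue.
\end{thm}

The seller must leave the buyer what he could earn by learning first and entering only after good news. That payoff is convex in the terms of trade. A lottery lets him tailor his learning to the realized terms only after he has paid, and so it relaxes this constraint. A stochastic return policy cannot do this, because its lottery is resolved after learning has ended.

For example, take $\mu_0=\frac12$ and $c=0.06$. Learning deterrence earns about $0.2652$ and free returns about $0.2625$. Now charge a fee of $0.139$, with $\pi=\frac12$ and a price of $0.7$. Entering at once gives the buyer about $0.1352$, while learning first and entering only after good news gives at most $0.1350$. He enters, and a loser learns for $\tau=\ln4$. The revenue is $0.139+\frac12\cdot\frac38\cdot0.7=0.27025$.

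\subsection{Bad news}

Now let conclusive news arrive at rate one only if $v=0$. Whenever Proposition 5 of \citet{Lyu} selects free returns, it uses the highest price at which the buyer is willing to learn, which leaves him zero surplus.

\begin{prop}\label{p:bad}
In the bad-news model with $c<\mu_0(1-\mu_0)$, a mechanism with one surprise offer and one fallback price attains strictly more revenue than the free-return mechanism that induces learning and leaves the buyer zero surplus.
\end{prop}

\section{Discussion}\label{s:disc}

\subsection{Interpretation as return policies}

Both of our multi-stage mechanisms can be written as return policies. In the surprise-offer mechanism, the buyer pays a list price of one and may return the product for a full refund. At a random date the seller closes the window and offers a rebate if he keeps the product. In the checkout lottery, the buyer pays the fee plus the price. A winner is refunded the price and keeps the product, while a loser obtains the same refund only by returning it.

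\subsection{Remarks on the bounds}

\textbf{More valuations.} Section~\ref{s:upper} uses only that $\mu_\tau=\E[v\mid\F_\tau]$ is a martingale in $[0,1]$. Theorem~\ref{t:upper} thus holds for any distribution of $v$ on $[0,1]$ with mean $\mu_0$, and two valuations are already asymptotically the worst case.

\textbf{Ties and commitment.} Theorems~\ref{t:half} and~\ref{t:quarter} hold however the buyer breaks ties. Theorem~\ref{t:good} and Proposition~\ref{p:bad} break ties in the seller's favor. All of our constructions require that the seller can commit to her randomization and that the buyer cannot enter a second time.

\textbf{Magnitudes.} Corollary~\ref{c:main} rules out a constant guarantee for deterministic refunds that is uniform over priors and technologies. It does not say that their loss is large at moderate priors. In the numerical example of Section~\ref{s:known} the gain is about two percent.

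\textbf{Several return options.} For refund mechanisms with $K\ge2$ return options, our results place the worst-case constant between $\frac14$ and $\frac{K}{2(K+1)}$. We have not determined its value.

\section*{Appendix A}

\begin{proof}[\bf Proof of Lemma~\ref{l:basic}]
A refund mechanism has no chance nodes. A strategy therefore determines a stopping time for total effort and a terminal node that is measurable at that time. Doing all of this learning at the root and then selecting the same terminal node changes neither party's payoff.

In a deterministic refund mechanism, an optimal strategy almost surely selects either $(0,0)$ or the cheapest option with $x=1$. It is thus an optimal response to a posted price. Conversely, a posted price is a deterministic refund mechanism.

If an optimal response to the price $p$ buys with probability $q$, then $V(p')\ge V(p)-q(p'-p)$ for all $p'$. Hence $-V'(p)=q$ wherever $V$ is differentiable. Since $q\le1$ and $pq\le\Pi^D$, we obtain \eqref{e:demand}.
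\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:quarter}]
The definition of $\bar\tau$ gives $1+\bar\tau=(2+o(1))/\sqrt{\mu_0}$. Hence $\mu_0\bar\tau\to0$ and $k=(1+o(1))\mu_0/\Lambda$. By Lemma~\ref{l:basic}, we may assume that the buyer learns only at the root. He then chooses an effort $\tau\in[0,\bar\tau]$ at which to stop in the absence of bad news. His payoff is continuous in $\tau$ except for a possible upward jump at $\bar\tau$, so an optimum exists.

Consider a posted price $p$. If the buyer stops at some $\tau<\bar\tau$ and buys, then \eqref{e:foc} applies, and the revenue is at most $(1+o(1))\mu_0/\Lambda$. If he continues to $\bar\tau$, his payoff is $\E(\mu_{\bar\tau}-p)^+-\mu_0/2$. For $p>\overline p$ this equals $\frac{\mu_0}{2}(1-p)^+-\frac{\mu_0}{2}<0$. So $p\le\overline p$, and \eqref{e:report} bounds the revenue by $\mu_0/\Lambda$.

Now consider the stated refund mechanism, and put $P=1-\Lambda^{-1/2}$. For small $\mu_0$ we have $P>\overline p$. A buyer who stops with belief $b$ obtains
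\[
\max\{0,\ x_rb-t_r,\ b-t_b\}=\tfrac12(b-\underline p)^++\tfrac12(b-P)^+ .
\]
Continuing to $\bar\tau$ therefore yields
\begin{equation}\label{e:finish}
\frac12\Big(\mu_0-\frac{\mu_0}{\Lambda}\Big)+\frac{\mu_0}{4}(1-P)-\frac{\mu_0}{2}
=\mu_0\Big(\frac1{4\sqrt\Lambda}-\frac1{2\Lambda}\Big).
\end{equation}

If he stops at $\tau<\bar\tau$, his belief is at most $2\sqrt{\mu_0}<P$, and his payoff is $\frac12(\mu_0-\underline p\,n(\tau))^+-C(\tau)$. This is nonpositive unless $n(\tau)<\mu_0/\underline p=\Lambda n(\bar\tau)$. In that case \eqref{e:nC} gives $(1+\bar\tau)/(1+\tau)\le\Lambda(1+\mu_0\bar\tau)\le2\Lambda$, so the payoff is at most
\[
\frac{\mu_0}{2}-C(\tau)=C(\bar\tau)-C(\tau)\le k\big(\mu_0\bar\tau+\ln(2\Lambda)\big)=O\Big(\frac{\mu_0\ln\Lambda}{\Lambda}\Big).
\]
For small $\mu_0$ this is below \eqref{e:finish}, so every optimal strategy continues to $\bar\tau$. With probability $\mu_0/2$ the final belief is one, and the buyer then strictly prefers to keep the product. The revenue is at least $\mu_0t_b/2\ge\mu_0P/4$.
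\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:whittle}]
Define a function $u_\nu$ for each node $\nu$. It is $xb-t$ at a terminal node, the average over successors at a chance node, and the maximum over successors at a message node. At the root it is $u$. Every $u_\nu$ has a representation of the form \eqref{e:u}. Let $Z\subset[0,\infty)$ be a finite set that contains $0$, $1$ and all kinks of these functions.

Strategies with infinite expected effort can be ignored. For a stopping time $\tau$ with finite mean and $p\in Z$, let
\[
V_\tau(p)=\operatorname*{ess\,sup}_{\sigma\ge\tau}\ \E\big[(\mu_\sigma-p)^+-k(\sigma-\tau)\mid\F_\tau\big].
\]
The family on the right is closed under pairwise maxima, so its essential supremum is an increasing limit of its members. Consequently, for stopping times $\sigma\ge\tau$,
\begin{equation}\label{e:snell}
\E\big[V_\sigma(p)-k(\sigma-\tau)\mid\F_\tau\big]\le V_\tau(p).
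\end{equation}
This also holds at $p=\infty$, where we set $V_\tau(\infty)=0$. Define $\Phi_\tau(\nu)=u_\nu(0)+\sum_jg_jV_\tau(p_j)$, using the weights and kinks of $u_\nu$. Averaging \eqref{e:snell} gives
\begin{equation}\label{e:super}
\E\big[\Phi_\sigma(\nu)-k(\sigma-\tau)\mid\F_\tau\big]\le\Phi_\tau(\nu).
\end{equation}

Almost surely, $V_\tau$ is convex on $Z$, equals $\mu_\tau$ at zero, vanishes from one onward, and is at least $(\mu_\tau-p)^+$. Its linear interpolation is therefore convex with slopes in $[-1,0]$. Extend it with slope $-1$ to the left of zero and with slope $0$ to the right of $Z$, and let $q_\tau(z)$ be the increase in slope at $z\in Z$. Then $q_\tau$ is a probability vector, and $V_\tau(p)=\sum_zq_\tau(z)(z-p)^+$ on $Z$. Hence
\begin{equation}\label{e:surrogate}
\Phi_\tau(\nu)=\sum_{z\in Z}q_\tau(z)\,u_\nu(z).
\end{equation}

We show by backward induction that a buyer who is at $\nu$ after effort $\tau$ has a conditional continuation payoff of at most $\Phi_\tau(\nu)$. At a terminal node both quantities equal $x\mu_\tau-t$. At a chance node the claim follows from \eqref{e:surrogate} and the independence of the draw. At a message node the buyer learns until some $\sigma\ge\tau$ and then picks a successor $\nu'$. From there he obtains at most $\Phi_\sigma(\nu')$. Since $u_{\nu'}\le u_\nu$, equation \eqref{e:surrogate} bounds this by $\Phi_\sigma(\nu)$, and \eqref{e:super} completes the step. The claim at the root with $\tau=0$ is the lemma.
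\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:good}]
\emph{Step 1: preliminaries.} Direct calculation gives
\begin{equation}\label{e:d}
d(\tau)=\frac{c}{\mu_0}+(1-\mu_0)c\big[\omega(e^\tau-1)+\tau\big],
\qquad
\xi:=-\frac{w'}{d'}=\frac{c(1-r)}{r(r-c)} .
\end{equation}
On $[0,\tau_D]$ we have $r(1-y)+C=d\le1-\mu_0<1-y$, so $r<1$. The function $\xi$ is positive and strictly decreasing while $r<1$, and nonpositive afterwards. For every $\gamma>0$, the function $w+\gamma d$ thus has a unique minimizer on $[0,\infty)$. Any point with $\xi=\gamma$ is that minimizer, and an interior minimizer satisfies $\xi=\gamma$.

The ratio that defines $\gamma^*$ is positive and diverges at $\tau_D$, so its minimum is attained. Moreover,
\begin{equation}\label{e:support}
w(\tau)+\gamma d(\tau)\ge\gamma(1-\mu_0)\qquad\text{for all }\tau\ge0\text{ and }0\le\gamma\le\gamma^*.
\end{equation}
At $\gamma=\gamma^*$ equality holds at $\hat\tau$. So $\hat\tau$ is the unique minimizer of $w+\gamma^*d$.

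\emph{Step 2: the revenue of $m(\tau,a)$.} At the price $1-r(\tau)$, learning for $\tau$ yields $f(\tau)$. Buying regardless of news yields at most $\mu_0-1+r(\tau)$, which is smaller because $d(\tau)<1-\mu_0$. Entering at once is therefore worth
\[
\pi\mu_0+(1-\pi)f(\tau)-\text{fee}=r(a)-d(a)=f(a).
\]
A buyer who sees good news at the root obtains $r(a)>0$ by entering. If he plans to stay out in the absence of news, his payoff is at most $\max_{\tau'}[r(a)y(\tau')-C(\tau')]=f(a)$. If he plans to enter in any case, he loses nothing by postponing his learning until after the draw. So entering at once is optimal, and the revenue is total surplus minus rent:
\begin{equation}\label{e:rev}
\mu_0-(1-\pi)w(\tau)-f(a).
\end{equation}

\emph{Step 3: incentives in an arbitrary mechanism.} Fix a mechanism and an optimal strategy, with payoff $U$ and revenue $\Pi$. The buyer stops learning once news arrives. Regard all chance moves as drawn in advance. Let $T$ be his total effort and $(x,t)$ the terminal node if news never arrives. These are functions of the chance moves and take finitely many values. Put $S(z)=\Pr(T>z)$.

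Let $A(z)$ be the expected allocation minus the expected payment when he sends the messages that his strategy prescribes for news arriving at effort $z$. Put
\[
R(z)=A(z)-\E[x-t],\qquad B(\ell)=\int_\ell^\infty e^{-(z-\ell)}\big[R(z)-cS(z)\big]\,dz .
\]
Both functions vanish beyond the largest value of $T$. The function $B$ is Lipschitz, with $B'=B-R+cS$ almost everywhere. Conditioning on $v$ gives
\begin{equation}\label{e:U}
U=\E[\mu_0x-t]+\mu_0B(0)-(1-\mu_0)c\,\E T .
\end{equation}

Consider the following deviation, for $\ell\ge0$ and $\delta>0$. The buyer follows his strategy but idles whenever its prescribed cumulative effort lies in $(\ell,\ell+\delta]$. He treats news that arrives at true effort $z>\ell$ as if it had arrived at $z+\delta$. He learns no longer at any node than his strategy prescribes, so all time limits are respected.

If $v=1$, the deviation changes his payoff by $e^{-\ell}[B(\ell+\delta)-B(\ell)]$. If $v=0$, it saves $c\int_\ell^{\ell+\delta}S$. The deviation is unprofitable, so letting $\delta\downarrow0$ gives $-B'(\ell)\ge c\,\omega e^\ell S(\ell)$ almost everywhere. It follows that
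\[
B(0)\ge c\,\omega\,\E[e^T-1],\qquad R(\ell)\ge B(\ell)+r(\ell)S(\ell)\quad\text{almost everywhere.}
\]

Let $s=u(1)$ be the payoff of a buyer who knows at the root that $v=1$. He can send any messages, so $s\ge A(\ell)$. Letting $\ell\downarrow0$ yields
\[
s\ge\E[x-t]+B(0)+\frac{c}{\mu_0}\Pr(T>0).
\]
Subtracting \eqref{e:U}, and using the bound on $B(0)$ and \eqref{e:d}, we obtain
\begin{equation}\label{e:gap}
s-U\ge\E\big[(1-\mu_0)x+d(T)\one_{T>0}\big].
\end{equation}

The buyer can also learn at the root for any $a\ge0$ and enter only after good news. Thus $U\ge s\,y(a)-C(a)$, which rearranges to
\begin{equation}\label{e:pre}
U\ge f(a)+\gamma\,\big(s-U-d(a)\big),\qquad\text{where }\gamma=\eta(a).
\end{equation}

\emph{Step 4: the revenue bound.} Given the chance moves, a high-valuation buyer sees no news with probability $e^{-T}$, and then misses the product with probability $1-x$. Hence
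\[
\Pi+U\le\mu_0-\E\big[\mu_0e^{-T}(1-x)+C(T)\big].
\]
Combining this with \eqref{e:gap} and \eqref{e:pre} gives
\begin{equation}\label{e:dual}
\mu_0-\Pi\ge f(a)-\gamma d(a)+\E\big[(1-x)H_0(T)+xH_1(T)\big],
\end{equation}
where
\[
H_0(T)=w(T)+\gamma d(T)\one_{T>0},\qquad
H_1(T)=\gamma(1-\mu_0)+C(T)+\gamma d(T)\one_{T>0}.
\]
We have $H_1\ge\gamma(1-\mu_0)$, with equality only at $T=0$. Also $H_0(0)=\mu_0>\gamma(1-\mu_0)$, because $y(a)<\mu_0$.

In case 1, take $a=\tau_D$, so that $\gamma\le\gamma^*$. By \eqref{e:support} and \eqref{e:dual}, $\mu_0-\Pi\ge f(\tau_D)$. Learning deterrence attains this bound.

In case 2, $\eta(\hat\tau)\ge\gamma^*>0$ implies $\hat\tau>0$. So $\xi(\hat\tau)=\gamma^*\le\eta(\hat\tau)$, while $\xi(0)>0=\eta(0)$. Take $a\in(0,\hat\tau]$ with $\xi(a)=\eta(a)=\gamma$. Then $\gamma\ge\gamma^*$, the point $a$ minimizes $w+\gamma d$, and
\[
w(a)+\gamma d(a)\le w(\hat\tau)+\gamma d(\hat\tau)\le\gamma(1-\mu_0).
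\]
Both $H_0$ and $H_1$ are thus at least $w(a)+\gamma d(a)$, and \eqref{e:dual} gives $\mu_0-\Pi\ge f(a)+w(a)$. The free-return mechanism $m(a,a)$ attains this bound.

In case 3, take $a$ with $\eta(a)=\gamma^*$. By \eqref{e:support} and \eqref{e:dual},
\[
\mu_0-\Pi\ge f(a)+\gamma^*\big(1-\mu_0-d(a)\big),
\]
and by \eqref{e:rev} the mechanism $m(\hat\tau,a)$ attains this bound.

Suppose that a refund mechanism attains it as well. Then \eqref{e:gap} and \eqref{e:pre} hold with equality. Equality in \eqref{e:pre} means that $a>0$ maximizes $sy-C$, so $s=r(a)$ and $s-U=d(a)$. In a refund mechanism $T$ and $x$ are constants. For the expectation in \eqref{e:dual} to equal $\gamma^*(1-\mu_0)$, we need either $(T,x)=(0,1)$, or $(T,x)=(\hat\tau,0)$ with $\hat\tau>0$. Equality in \eqref{e:gap} then gives $s-U\in\{d(\tau_D),d(\hat\tau)\}$. This contradicts $\hat\tau<a<\tau_D$.

\emph{Step 5: ties.} Suppose that learning deterrence ties with the best free-return mechanism. Then the minimum of $f+w$ over $[0,\tau_D]$ equals $f(\tau_D)$, and it is attained at some $\tau<\tau_D$ because $w>0$. Choose $a$ so that $m(\tau,a)$ has $\pi=\frac12$. Since $f$ is strictly convex in $d$,
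\[
\tfrac12w(\tau)+f(a)<\tfrac12\big[w(\tau)+f(\tau)+f(\tau_D)\big]=f(\tau_D).
\]
By \eqref{e:rev}, this lottery strictly beats both mechanisms. With $\tau$ and $\pi$ held fixed in the lottery, all three revenues are continuous in $(\mu_0,c)$. The comparison therefore persists on a neighborhood, where it rules out cases 1 and 2.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:bad}]
Here $n(\tau)=\mu_0+(1-\mu_0)e^{-\tau}$ and $C(\tau)=c\int_0^\tau n$. Let
\[
W(p)=\max_{\tau\ge0}\ [\mu_0-p\,n(\tau)-C(\tau)],
\]
which may be negative. For $p>c/(1-\mu_0)$, the unique maximizer $\tau(p)>0$ solves $p=c(1+e^{\tau}/\omega)$. Since $\mu_0>c/(1-\mu_0)$, we have $W(\mu_0)>0$. The zero-surplus price $p^*$, defined by $W(p^*)=0$, therefore exceeds $\mu_0$. It earns $\mu_0-C(\tau(p^*))$.

We have $-W'(p)=n(\tau(p))$ and $\frac{d}{dp}C(\tau(p))=c\,n(\tau(p))/(p-c)$. So $C(\tau(p))$ is a strictly concave function of $-W(p)$. For small $\varepsilon>0$, choose $p_1<p^*<p_2$ with $W(p_1)=\varepsilon=-W(p_2)$. Let entry be free, and let a fair coin be tossed at time $\tau(p_1)$ after entry. On heads the buyer is offered $p_1$ with time limit zero. On tails he is offered $p_2$ with no time limit.

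Suppose that he enters at once, learns until $\tau(p_1)$, continues to $\tau(p_2)$ on tails, and buys unless he has seen bad news. This yields $\frac12[W(p_1)+W(p_2)]=0$.

To compare other strategies, classify them by the offers they accept in the absence of news. Accepting both yields at most zero, accepting only $p_2$ yields at most $-\varepsilon/2$, and accepting neither yields at most zero. Accepting only $p_1$, after total effort $\tau$ before the toss, yields at most
\[
\tfrac12\big(\mu_0-p_1n(\tau)\big)-C(\tau)\le\tfrac12\big(\varepsilon-C(\tau)\big).
\]
The left-hand side is positive only if $n(\tau)<\mu_0/p_1$. As $\varepsilon\to0$ we have $\mu_0/p_1\to\mu_0/p^*<1$, so this condition keeps $C(\tau)$ bounded away from zero. For small $\varepsilon$ the right-hand side is then negative.

The proposed strategy is therefore optimal. It leaves the buyer zero surplus, so by strict concavity its revenue is
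\[
\mu_0-\tfrac12\big[C(\tau(p_1))+C(\tau(p_2))\big]>\mu_0-C(\tau(p^*)).\qedhere
\]
\end{proof}

\end{document}
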